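\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\LARGE \bf
Polar Feedback with Strict Control Lyapunov Functions for Exponential
Stabilization of the Unicycle in Both Polar and Cartesian Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth feedback in polar coordinates parks the unicycle, and recent modular
designs certify this with strict control Lyapunov functions (CLFs). They give
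asymptotic stability of the polar state and attractivity of the pose
$(x,y,\theta)$. We strengthen both conclusions. First, a modular backstepping
law achieves global exponential stability under arbitrary symmetric limits on
the polar angle, the line-of-sight angle, both, or neither. Second, one
explicit time-invariant law, smooth in polar coordinates at positive distance,
does so for all limits above a chosen threshold at once. It also makes the
pose Lyapunov stable, with an exponential estimate in the gauge
$\sqrt{x^2+y^2}+|\theta|+\sqrt{|y|}$, when the heading is real-valued and the
polar angle is initialized in $[-\pi,\pi]$. Its inputs then vanish at the
target pose, and its total effort is within a constant factor of the minimum.
As a Cartesian feedback it is smooth outside a half-plane, and the estimate
holds for all Carath\'eodory solutions. We also prove that no modular law
gives Cartesian stability, and that the square root cannot be improved with a
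bounded number of direction changes.
\end{abstract}

\section{Introduction}

Brockett's condition \cite{brockett} excludes continuous static stabilizers
for the unicycle. Ryan \cite{ryan} and Coron and Rosier \cite{coronrosier}
showed that discontinuous ones are excluded too if solutions are understood in
the sense of Filippov.

Stability of the pose is therefore obtained by changing the class of feedbacks
or of solutions. Time-varying feedback gives exponential stability with
respect to a homogeneous norm \cite{mcloskey}, and hybrid feedback is another
option \cite{hespanha}. Discontinuous static feedback works with
Carath\'eodory solutions \cite{ancona}, and explicit laws exist for chained
systems and the Brockett integrator \cite{marchand,dolgopolik}. Rifford and
Tr\'elat \cite{rifford} use the sub-Riemannian distance to construct
stabilizers that are smooth outside a repelling singular set. These designs do
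not address limits on the direction of approach or on the line of sight.

Polar coordinates, used for global parking by Aicardi et al.\ \cite{aicardi},
are well suited to such limits. Todorovski, Kim, and Krsti\'c
\cite[Thms.~1--3]{source} prove global asymptotic stability (GAS), with
families of strict CLFs, on four state spaces in which each angle is either
free or confined to $(-\pi,\pi)$; see also \cite{partI}. Their designs are
modular, and their backstepping designs leave the line-of-sight angle free.
Global exponential stability (GES) is obtained by Restrepo et al.\
\cite{restrepo} and by Kim, Todorovski, and Krsti\'c
\cite[Thms.~1--2]{partII}, with nonmodular laws and again with a free
line-of-sight angle. For the Cartesian pose, this line of work gives
boundedness and attractivity \cite{partI}, as do its extensions to spatial
vehicles, ships, and trailers \cite{spatial,vessel,trailer}. Lyapunov
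stability in fact fails for the laws of \cite{source} and
\cite[Thms.~1--2]{partII}: an arbitrarily small offset from the target can
cause a turn of fixed size (Proposition~\ref{prop:no}).

We give two designs. Theorem~\ref{thm:modular} keeps the modular structure and
the composite CLFs of \cite{source} and replaces GAS by GES, on all four state
spaces and for arbitrary symmetric angle limits. Our main result,
Theorem~\ref{thm:main}, gives a single feedback that achieves GES on all four
spaces, stays bounded at the angle barriers, and satisfies an exponential
stability estimate for the Cartesian pose. It needs no gain condition, and its
effort is optimal up to a constant factor. Cartesian stabilization alone is
known, as noted above. What is new, to our knowledge, is that a smooth polar
feedback can achieve it, together with polar GES, both angle constraints, and
a smooth strict CLF.

\section{Feedback Design Setting for the Unicycle}

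The vehicle obeys
\begin{equation}\label{eq:cart}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega,
\end{equation}
with pose $(x,y,\theta)\in\R^3$. As in \cite{source}, the heading is not
reduced modulo $2\pi$. The distance $\rho>0$, the polar angle $\delta$, and
the line-of-sight (LoS) angle $\gamma$ satisfy
\[
x=-\rho\cos\delta,\qquad y=-\rho\sin\delta,\qquad \theta=\delta-\gamma .
\]
With $u=v/\rho$, the polar state $\Xi=(\rho,\delta,\gamma)$ evolves by
\begin{equation}\label{eq:polar}
\dot\rho=-u\rho\cos\gamma,\quad
\dot\delta=u\sin\gamma,\quad
\dot\gamma=u\sin\gamma-\omega .
\end{equation}
We call a feedback \emph{modular} if $(u,\omega)$ does not depend on $\rho$.
The letters $c,C$ denote positive constants that may change from line to line
and do not depend on the state or the solution.

\paragraph{State spaces and stability notions}
For $a,b\in(0,\infty]$ let
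\[
\cT_{ab}=\{|\delta|<a,\ |\gamma|<b\},\qquad
\cS_{ab}=\{\rho>0\}\times\cT_{ab}.
\]
We measure the state by $|\Xi|_{ab}=\rho+|\Delta|+|\Gamma|$, where
\[
\Delta=\frac{2a}{\pi}\tan\frac{\pi\delta}{2a},\qquad
\Gamma=\frac{2b}{\pi}\tan\frac{\pi\gamma}{2b},
\]
with $\Delta=\delta$ if $a=\infty$ and $\Gamma=\gamma$ if $b=\infty$. The
choices $a,b\in\{\pi,\infty\}$ give the four spaces and metrics of
\cite{source}. Smaller values describe an approach cone and a field of view.
We write $\cS=\cS_{\infty\infty}$ and
\[
P=\rho+|\delta|+|\gamma| .
\]

\begin{definition}
The origin is \emph{GAS on $\cS_{ab}$} if solutions starting in $\cS_{ab}$
exist and remain there for all $t\ge0$, and
$|\Xi(t)|_{ab}\le\beta(|\Xi(0)|_{ab},t)$ for some $\beta\in\mathcal{KL}$. It
is \emph{GES on $\cS_{ab}$ with rate $\lambda>0$} if one can take
$\beta(s,t)=Kse^{-\lambda t}$.
\end{definition}

The size of the pose is measured by the gauge
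\begin{equation}\label{eq:d}
d=\sqrt{x^2+y^2}+|\theta|+\sqrt{|y|}.
\end{equation}
Near the target, $d$ is equivalent to a homogeneous norm of the kind used in
\cite{mcloskey}. Since $d$ is continuous, positive definite, and proper on
$\R^3$, an estimate $d(t)\le Ke^{-\lambda t}d(0)$ is a $\mathcal{KL}$ estimate
for the pose. We have $d\le2P$, but $P$ cannot be bounded by a multiple of
$d$, as one sees by fixing $\delta=\gamma\ne0$ and letting $\rho\to0$.

\paragraph{Backstepping variable and cutoff}
Fix $\varepsilon\in(0,1/2]$ and set
\[
\alpha(s)=\varepsilon\tanh(s/\varepsilon),\qquad
\boxed{z=\gamma+\alpha(\delta)}
\]
This is the transformation of \cite{source} with a saturation of adjustable
height. Without an argument, $\alpha$ means $\alpha(\delta)$. We have
$0<\alpha'\le1$ and, by concavity and $\tanh1>3/4$,
\begin{equation}\label{eq:alpha}
\tfrac34\min\{|s|,\varepsilon\}\le|\alpha(s)|\le\min\{|s|,\varepsilon\}.
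\end{equation}
We also fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on
$(-\infty,1]$, $\chi>0$ on $(1,\infty)$, and $\chi=1$ on $[2,\infty)$.

\paragraph{Angular and composite Lyapunov functions}
For $a,b>2\varepsilon$, define on $\cT_{ab}$
\begin{equation}\label{eq:W}
W=\Delta^2+z^2+B(\gamma),\qquad
B=\chi\Big(\frac{|\gamma|}{2\varepsilon}\Big)\Gamma^2 .
\end{equation}
The barrier $B$ is active only where $z$ and $\gamma$ have the same sign,
which makes it compatible with backstepping. We abbreviate
$h=\Delta\Delta'$, where $\Delta'=d\Delta/d\delta\ge1$. Thus $h$ has the sign
of $\delta$, and $|h|\ge|\delta|\ge|\alpha|$.

\begin{lemma}\label{lem:W}
On $\cT_{ab}$ we have $\gamma B'\ge0$,
$z\,\partial W/\partial\gamma\ge2z^2$, and
\[
c(\Delta^2+\Gamma^2)\le W\le C(\Delta^2+\Gamma^2).
\]
\end{lemma}

\begin{proof}
The function $B$ is even and nondecreasing in $|\gamma|$. If $B'\neq0$, then
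$|\gamma|>2\varepsilon>|\alpha|$, so $z$ has the sign of $\gamma$. This proves
the first two claims. The upper bound on $W$ follows from
$|z|\le|\Gamma|+|\Delta|$. Next, $|\gamma|\le|z|+|\Delta|$ gives
$\gamma^2\le2W$, which proves the lower bound if $b=\infty$. If $b<\infty$,
fix $b'\in(2\varepsilon,b)$. Then $|\Gamma|\le C|\gamma|$ for
$|\gamma|\le b'$, and $\Gamma^2\le B/\chi(b'/(2\varepsilon))$ for
$|\gamma|\ge b'$.
\end{proof}

Following \cite[Prop.~1]{source}, a \emph{composite} function is
$V=\mathcal V(\rho^2,W)$, where $\mathcal V$ is $C^1$, positive definite, and
proper on $[0,\infty)^2$, with both partial derivatives positive away from the
origin. The simplest example is $\rho^2+W$. We also take the CLF notion from
\cite[Def.~2]{source}.

\begin{definition}\label{def:clf}
A $C^1$ function $V$ on $\Sigma=\{\rho\ge0\}\times\cT_{ab}$ is a \emph{strict
CLF} if it lies between two $\mathcal K_\infty$ functions of $|\Xi|_{ab}$ and
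if, at each nonzero point of $\Sigma$, some $(u,\omega)\in\R^2$ makes its
derivative along \eqref{eq:polar} negative.
\end{definition}

\section{Exponential Designs and Their CLFs}

We first give a modular design, and then a nonmodular one that also stabilizes
the pose. Both use the function \eqref{eq:W}. In both, multiplying the gains
$(k_1,k_2)$ by a common factor only rescales time. Any decay rate can
therefore be assigned without changing the overshoot constant $K$.

\subsection{Backstepping-based design}

Under the velocity law $v=k_1\rho\cos\gamma$ of \cite{aicardi,source}, the
distance stalls near $\gamma=\pm\pi/2$. To bound the resulting delay
uniformly, we use superlinear damping, as in fixed-time stabilization
\cite{polyakov}. If $a=\infty$, the velocity law must also change, because a
bounded $u$ makes $\dot\delta$ bounded and rules out GES. We set
\[
\kappa=k_1\ \text{ if }a<\infty,\qquad
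\kappa=k_1(1+\delta^2)\ \text{ if }a=\infty .
\]

\paragraph{MEBa controller}
\begin{theorem}\label{thm:modular}
Let $a,b\in(0,\infty]$, let $\varepsilon\in(0,1/2]$ satisfy
$2\varepsilon<\min\{a,b\}$, and let $k_1,k_2>0$. The modular feedback
\begin{equation}\label{eq:meba}
\boxed{v=\kappa\rho\cos\gamma,\qquad
\omega=\frac\kappa2\sin2\gamma+gz}
\end{equation}
with $g=\kappa(1+2h/\alpha)+k_2(1+W)^2$ is $C^\infty$ on
$\{\rho\ge0\}\times\cT_{ab}$ and makes the origin GES on $\cS_{ab}$. Every
composite function $\mathcal V(\rho^2,W)$ is a strict CLF and has a negative
definite derivative under \eqref{eq:meba}.
\end{theorem}

\begin{proof}
Both $h$ and $\alpha$ have a simple zero at $\delta=0$, so $h/\alpha$ extends
to a smooth positive function. The angular dynamics are
$\dot\delta=\frac\kappa2\sin2\gamma$ and $\dot\gamma=-gz$. By
Lemma~\ref{lem:W},
\[
\dot W\le\kappa(h+\alpha'z)\sin2\gamma-2gz^2 .
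\]
We have $|\sin2\gamma+\sin2\alpha|\le2|z|$ and
$|\sin2\gamma|\le2|h|+2|z|$. Since $|2\alpha|\le1$, also
$h\sin2\alpha\ge\frac32h\alpha$. With Young's inequality,
\begin{align*}
(h+\alpha'z)\sin2\gamma
&\le-\tfrac32h\alpha+4|hz|+2z^2\\
&\le-\tfrac12h\alpha+2(1+2h/\alpha)z^2 .
\end{align*}
Therefore
\begin{equation}\label{eq:Wdot}
\dot W\le-\tfrac12\kappa h\alpha-2k_2(1+W)^2z^2 .
\end{equation}
For both choices of $\kappa$ we have $\kappa\Delta'\ge c(1+\Delta^2)$, and
\eqref{eq:alpha} gives $|\alpha|\ge c\min\{|\Delta|,1\}$. Hence
$\kappa h\alpha\ge c(\Delta^2+|\Delta|^3)$. Put $Y=z^2+B\le W$. Either $B=0$
and $z^2=Y$, or $|z|\ge\varepsilon$. In each case
$(1+W)^2z^2\ge c(Y+Y^{3/2})$. Since $W=\Delta^2+Y$, \eqref{eq:Wdot} yields
\begin{equation}\label{eq:Wfix}
\dot W\le-c(W+W^{3/2}).
\end{equation}

The sublevel sets of $W$ are compact in $\cT_{ab}$. The angles thus exist for
all $t\ge0$, $\kappa$ is bounded along each solution, and $\rho$ stays
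positive. The linear term in \eqref{eq:Wfix} gives $W(t)\le W(0)e^{-ct}$. The
superlinear term gives $W(1)\le4/c^2$, whatever the initial state. As
$\gamma^2\le2W$, we obtain $\int_0^\infty\sin^2\gamma\,dt\le C$, and so
\[
\rho(t)\le\rho(0)\exp\Big(-k_1\!\int_0^t\!\cos^2\gamma\,ds\Big)
\le e^{k_1C}\rho(0)e^{-k_1t}.
\]
GES now follows from Lemma~\ref{lem:W}.

That lemma also gives the $\mathcal K_\infty$ bounds for a composite $V$. Its
derivative is
\[
\dot V=-2\kappa\rho^2\cos^2\gamma\,\partial_1\mathcal V
+\dot W\,\partial_2\mathcal V .
\]
Both terms are nonpositive. The second is negative if $W>0$, and the first is
negative if $W=0$ and $\rho>0$.
\end{proof}

We call \eqref{eq:meba} the Modular Exponential Backstepping (MEBa)
controller. For $b=\infty$ and $a\in\{\pi,\infty\}$ it delivers the
conclusions of \cite[Thm.~1]{source} with GES in place of GAS. For $b=\pi$ it
does the same for \cite[Thms.~2--3]{source}, without a gain condition.

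\subsection{Maneuver-based design}

A vehicle just beside the target and parallel to it has small $d$ and large
$\delta\approx\gamma$. Aiming at the target from there takes a large turn. A
short retreat along the current heading, however, makes both angles small. We
build this retreat into a smooth feedback. On $\cS$, define
\begin{align*}
r&=\sqrt{\alpha(\delta)^2+\alpha(\rho)^2},\\
m&=(\rho^4+\theta^4+\rho^2\sin^2\gamma)^{1/4},\\
n&=m+\gamma^2\chi(|\gamma|/\pi),\\
F&=1-\chi(8|z|/r),\\
G&=\sgn(\gamma\sin\gamma)\,
\chi\Big(\frac{|\sin\gamma|}{\rho}\Big)\,
\chi\Big(\frac{\delta\gamma}{\rho^2}\Big),
\end{align*}
and, for $k_1,k_2>0$,
\begin{equation}\label{eq:reta}
\boxed{v=k_1n\Big(\frac{\rho F}{\rho+r}-G\Big),\quad
\omega=\frac{k_2\,n\,z}{\sqrt{z^2+r^2}}}
\end{equation}
The gate $F$ enables the final approach, and $G$ enables the retreat. The
factor $n$ scales both inputs with the size of the pose, a device familiar
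from homogeneous feedback \cite{mcloskey}. The law is $C^\infty$ on $\cS$,
because $r,m>0$ and each cutoff is locally constant wherever an absolute value
or a sign fails to be smooth.

Let $k_0=\min\{k_1,k_2\}$, and split $\cS$ into the approach and maneuver
regions
\[
\cA=\{|z|\le r/4\},\qquad \cM=\{|z|>r/4\}.
\]
We will often use $r\le\sqrt2\,\varepsilon$ and $r\le\rho+|\alpha|$. Two
lemmas prepare the main theorem. In them, solutions are taken on their maximal
intervals of existence.

\begin{lemma}\label{lem:signs}
The feedback \eqref{eq:reta} has the following properties.
\begin{enumerate}
\item[(i)] On $\cA$ we have $G=0$, $u\ge0$, $|\gamma|<2\varepsilon$, and
$\cos\gamma\ge3/4$. If also $|\delta|\ge\varepsilon$, then
$|z|\le|\alpha|/2$, $\delta\gamma<0$, and $|\gamma|\ge3\varepsilon/8$.
\item[(ii)] On $\cM$ we have $F=0$. At points of $\cM$ where $v\ne0$, the
numbers $\delta,\gamma,z$ have a common sign, $u\sin\gamma$ has the opposite
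sign, and $|z|>|\sin\gamma|>\rho$.
\item[(iii)] At every point, $|v|\le k_1n$ and $|\omega|\le k_2n$, and either
$F=1$ or $|\omega|\ge k_2n/9$.
\item[(iv)] $\frac{d}{dt}|\delta|\le0$ when $|\delta|\ge\varepsilon$, and
$\frac{d}{dt}|\gamma|\le-k_2n/2$ when $|\gamma|\ge2\varepsilon$.
\item[(v)] $\cA$ is forward invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
If $G\neq0$, then $\delta\gamma>0$ and $|\sin\gamma|>\rho$, so
$|z|=|\gamma|+|\alpha|>\rho+|\alpha|\ge r$. Hence $G=0$ on $\cA$. On $\cM$ we
have $F=0$ and $v=-k_1nG$, which gives (ii).

On $\cA$, $|\gamma|\le(1+\sqrt2/4)\varepsilon<0.68$, so $\cos\gamma\ge3/4$. If
$|\delta|\ge\varepsilon$, then \eqref{eq:alpha} gives
$|\alpha|\ge\frac34\varepsilon\ge\frac34\alpha(\rho)$. Thus
$r\le\frac53|\alpha|$ and $|z|\le|\alpha|/2$. Since $\gamma=z-\alpha$, this
completes (i).

For (iii), $F$ and $|G|$ lie in $[0,1]$ and are never both nonzero. If
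$F\ne1$, then $|z|>r/8$ and $|\omega|\ge k_2n/\sqrt{65}$.

The first claim of (iv) follows from (i) and (ii). If
$|\gamma|\ge2\varepsilon$, the state is in $\cM$, $z$ has the sign of
$\gamma$, and $|z|\ge\varepsilon\ge r/\sqrt2$. By (ii),
$\frac{d}{dt}|\gamma|\le-|\omega|\le-k_2n/\sqrt3$.

Finally, where $|z|=r/4$ we have $v=0$, so $\dot r=0$ and
$\frac{d}{dt}|z|=-|\omega|<0$. This proves (v).
\end{proof}

By (v), a solution lies in $\cM$ during an initial time interval, possibly
empty, on which $z$ keeps its sign. The closed loop is symmetric under
$(\delta,\gamma)\mapsto(-\delta,-\gamma)$, so we may assume $z>0$ on this
interval. Then (ii) gives
\begin{equation}\label{eq:mono}
\omega>0,\quad u\sin\gamma\le0,\quad
\dot\gamma=-|u\sin\gamma|-\omega<0 .
\end{equation}

The inputs are of size at most $n$, which can be much smaller than $P$. The
next lemma shows that this happens only for a bounded time, however small the
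initial pose is.

\begin{lemma}\label{lem:time}
Let $\cD=\{\Xi\in\cS:P>6n\}$. Then $|\theta|<\pi$ on $\cD$, and the total time
that any solution spends in $\cD$ is at most $T=24\pi/k_0$.
\end{lemma}

\begin{proof}
We always have $\rho,|\theta|\le n$ and
\begin{equation}\label{eq:Pmin}
P\le\rho+|\theta|+2\min\{|\delta|,|\gamma|\}.
\end{equation}
On $\cD$ this gives $|\delta|,|\gamma|>2n$. As $|\delta-\gamma|\le n$, the
angles have the same sign, so $\delta\gamma>4\rho^2$ and
$|z|=|\gamma|+|\alpha|>r$. Also $|\gamma|<2\pi$, since otherwise
$n\ge\gamma^2>|\gamma|$. It follows that $|\theta|\le n<\pi$, that
$\cD\subset\cM$, and that on $\cD$
\begin{equation}\label{eq:onD}
|v|=k_1n\,\chi(|\sin\gamma|/\rho),\qquad |\omega|\ge k_2n/\sqrt2 .
\end{equation}

Consider the initial interval in $\cM$, with $z>0$. There $\gamma$ is strictly
decreasing, and $0<\gamma<2\pi$ whenever $\Xi\in\cD$. It suffices to bound the
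time in $\cD$ during each of the two subintervals on which
$\gamma\in(\pi,2\pi)$ and $\gamma\in(0,\pi)$. On either one,
$\sigma=\sgn(\sin\gamma)$ is constant. The body-frame coordinates
$\xi=\rho\cos\gamma$ and $\eta=\rho\sin\gamma$ satisfy
\begin{equation}\label{eq:body}
\dot\xi=-v+\eta\omega,\qquad \dot\eta=-\xi\omega .
\end{equation}
Let $J=\sigma\xi/\sqrt{|\eta|}$. By \eqref{eq:mono}, $-\sigma v=|v|$ and
$\omega>0$. Thus, on the whole subinterval,
\[
\dot J=\frac{|v|}{|\eta|^{1/2}}
+\omega\,\frac{\eta^2+\xi^2/2}{|\eta|^{3/2}}>0 .
\]
Put $p=\rho^2/|\eta|$, so that $J^2\le p$. On $\cD$, we combine \eqref{eq:onD}
with $n\ge|\eta|^{1/2}$ and $n\ge\rho$ to get
\[
\dot J\ge k_1\chi(1/p)+\frac{k_2}{2\sqrt2}\,p^{3/2}.
\]
If $p\le1/2$, the first term equals $k_1\ge\frac23k_1(1+p)$. If $p\ge1/2$, the
second is at least $k_2p/4\ge k_2(1+p)/12$. Hence
$\frac{d}{dt}\arctan J\ge k_0/12$ on $\cD$. Since $\arctan J$ is increasing and
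varies by less than $\pi$, each subinterval contributes at most $12\pi/k_0$.
\end{proof}

\paragraph{ReTA controller}
Let
\[
\cQ=\{\Xi\in\cS:\ |\delta|\le\pi\ \text{ or }\ |\gamma|\le\pi\}.
\]
This set contains the three constrained spaces of \cite{source}. Every pose
with $(x,y)\ne0$ has polar coordinates in $\cQ$.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1/2]$ and $k_1,k_2>0$, and put
$\lambda=\min\{k_1,k_2\}/500$. Every solution of \eqref{eq:polar},
\eqref{eq:reta} starting in $\cS$ exists in $\cS$ for all $t\ge0$, and the
following hold.
\begin{enumerate}
\item[(a)] For all $a,b\in(2\varepsilon,\infty]$, the origin is GES on
$\cS_{ab}$ with rate $\lambda$, and the strict CLF $V=\rho^2+W$ satisfies
$\dot V<0$ on $\cS_{ab}$.
\item[(b)] The set $\cQ$ is forward invariant. There is a constant $K$,
depending only on $\varepsilon$, $\chi$, and $k_1/k_2$, such that every
solution starting in $\cQ$ satisfies
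\begin{gather}
d(t)\le Ke^{-\lambda t}d(0),\label{eq:cartGES}\\
|v|+|\omega|\le K\lambda(1+|\theta|)\,d,\label{eq:input}\\
\int_0^\infty(|v|+|\omega|)\,dt\le K\,d(0).\label{eq:effort}
\end{gather}
\item[(c)] The velocity $v$ changes sign at most
$\lceil|\gamma(0)|/\pi\rceil$ times, hence at most once if
$|\gamma(0)|\le\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: A dissipation inequality.}
Let $H=|\delta|+|z|/8$ and $E=\rho+H$. Then $P/8\le E\le9P/8$. Along solutions
these functions are locally Lipschitz in time. Since
$\dot z=(1+\alpha')u\sin\gamma-\omega$, almost everywhere
\begin{equation}\label{eq:Hdot}
\dot H=u\sin\gamma\Big(\sgn\delta+\frac{1+\alpha'}8\sgn z\Big)
-\frac{|\omega|}8 .
\end{equation}
On $\cM$, Lemma~\ref{lem:signs}(ii) gives
$\dot H\le-|u\sin\gamma|-|\omega|/8$ and $\dot\rho\le|u\sin\gamma|$. So
$\dot E\le-|\omega|/8$ there.

On $\cA$, we have $|\sin\gamma+\sin\alpha|\le|z|$, and
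Lemma~\ref{lem:signs}(i) gives
\[
\dot E\le u\Big(-\tfrac34\rho-\tfrac34|\sin\alpha|+\tfrac54|z|\Big)
-\frac{|\omega|}8 .
\]
Here $\frac34|\sin\alpha|\ge\frac23|\alpha|$ and
$\frac54|z|\le\frac13(\rho+|\alpha|)$. The bracket is therefore at most
$-\frac13(\rho+|\alpha|)\le-\frac16(\rho+r)$. Combining the two regions and
using Lemma~\ref{lem:signs}(iii),
\begin{equation}\label{eq:Edot}
\dot E\le-\frac{k_1nF}{6}-\frac{|\omega|}{8}\le-\frac{k_0n}{72}.
\end{equation}

\emph{Step 2: Existence for all time.}
By \eqref{eq:Edot}, solutions are bounded. It remains to show that $\rho$ is
bounded away from zero on any finite interval of existence $[0,t_*)$.

Suppose the solution enters $\cA$, where it then stays. On $\cA$ we have
$n=m\le2P\le6(\rho+|\delta|)$ and $\rho+r\ge\rho+|\alpha|$. By
\eqref{eq:alpha}, $u$ is bounded along the solution, and the claim follows.

Otherwise the solution stays in $\cM$, and by \eqref{eq:mono} we may assume
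that $\gamma$ decreases strictly to a limit $\gamma_*$. If
$\sin\gamma_*\ne0$, then \eqref{eq:mono} makes $|u|$ integrable near $t_*$, so
$\ln\rho$ is bounded. If $\sin\gamma_*=0$, then $\tan\gamma>0$ near $t_*$. In
that case $u\sin\gamma\le0$ implies $u\cos\gamma\le0$, so $\dot\rho\ge0$ near
$t_*$.

\emph{Step 3: GES on $\cS$.}
Outside $\cD$ we have $n\ge P/6\ge4E/27$, so \eqref{eq:Edot} gives
$\dot E\le-\lambda E$. Inside $\cD$ we have $\dot E\le0$. By
Lemma~\ref{lem:time},
\begin{equation}\label{eq:P}
P(t)\le9e^{\lambda T}e^{-\lambda t}P(0)\le11e^{-\lambda t}P(0).
\end{equation}

\emph{Step 4: GES on $\cS_{ab}$.}
By Lemma~\ref{lem:signs}(iv), each of the conditions $|\delta|>\varepsilon$
and $|\gamma|>2\varepsilon$ holds only on an initial time interval, during
which the corresponding modulus does not increase. Hence $\cS_{ab}$ and $\cQ$
are forward invariant. We now bound the lengths of these two intervals
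independently of the initial state.

Outside $\cD$ we have $n\ge|\gamma|/6$, and $n\ge\gamma^2$ if
$|\gamma|\ge2\pi$. So $n\ge\gamma^2/(12\pi)$ outside $\cD$. While
$|\gamma|>2\varepsilon$, the quantity $1/|\gamma|$ thus increases, at rate at
least $k_2/(24\pi)$ outside $\cD$. Consequently
\[
|\gamma(t)|\le2\varepsilon\quad\text{for }
t\ge T_1:=T+\frac{12\pi}{k_2\varepsilon}.
\]

Next let $a<\infty$. While $|\delta|>\varepsilon$, \eqref{eq:Hdot} and
Lemma~\ref{lem:signs}(i),(ii) give
\[
\dot H\le-\frac34\sin\Big(\frac{3\varepsilon}8\Big)\frac{k_1nF}{\rho+r}
-\frac{|\omega|}8\le0 .
\]
Outside $\cD$ we have $n\ge\varepsilon/6$ and $n\ge(\rho+r)/12$, so
$\dot H\le-c$ by Lemma~\ref{lem:signs}(iii). Since $H(T_1)\le a+1$, we get
$|\delta(t)|\le\varepsilon$ for $t\ge T_2:=T_1+T+(a+1)/c$.

If $|\delta(t)|>\varepsilon$, then $t\le T_2$ and
$|\Delta(t)|\le|\Delta(0)|$. Otherwise $|\Delta(t)|\le C|\delta(t)|$. In both
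cases
\[
|\Delta(t)|\le e^{\lambda(T_2-t)}|\Delta(0)|+CP(t).
\]
For $b<\infty$ the same argument applies to $\Gamma$, with $2\varepsilon$ and
$T_1$ in place of $\varepsilon$ and $T_2$. An unconstrained angle is bounded
by $P$. With \eqref{eq:P} and $P(0)\le|\Xi(0)|_{ab}$, this proves GES on
$\cS_{ab}$.

\emph{Step 5: Decrease of $V$.}
Theorem~\ref{thm:modular} shows that $V=\rho^2+W$ is a strict CLF. Along
\eqref{eq:polar}, $\dot V=2uL-\omega\,\partial W/\partial\gamma$, where
\[
L=-\rho^2\cos\gamma+\big(h+(1+\alpha')z+\tfrac12B'\big)\sin\gamma .
\]
By Lemma~\ref{lem:W}, $\dot V\le2uL-2z\omega$, and $z\omega>0$ unless $z=0$.
On $\cM$, Lemma~\ref{lem:signs}(ii) gives
$uL\le|u|(\rho^2-|z\sin\gamma|)\le0$, so $\dot V<0$.

On $\cA$ we have $B'=0$ and $u\ge0$, with $u>0$ if $z=0$. It suffices to show
that $L<0$. If $|z|\le|\alpha|/2$, then $|h|\ge2|z|$ and $\gamma=z-\alpha$
give $(h+(1+\alpha')z)\sin\gamma\le0$. Hence $L\le-\frac34\rho^2$.

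If $|z|>|\alpha|/2$, then $|\gamma|\le3|z|$, and
$16z^2\le r^2\le4z^2+\rho^2$ gives $z^2\le\rho^2/12$. By
Lemma~\ref{lem:signs}(i), $|\delta|<\varepsilon<a/2$. So
$|\Delta|\le\frac4\pi|\delta|$ and $\Delta'\le2$, and \eqref{eq:alpha} gives
$|h|\le4|\alpha|$. Since $\gamma\sgn\delta\le|z|-|\alpha|$ and $|\gamma|<1$,
\[
h\sin\gamma\le4|\alpha|\max\{|z|-|\alpha|,0\}\le z^2 .
\]
Also $(1+\alpha')z\sin\gamma\le6z^2$. Therefore
$L\le-\frac34\rho^2+7z^2\le-\rho^2/6$. This completes (a).

\emph{Step 6: Cartesian estimates.}
With $\eta=\rho\sin\gamma$, we have
$|\eta+y|=\rho|\sin\gamma-\sin\delta|\le\rho|\theta|$. So $\sqrt{|\eta|}$ and
$\sqrt{|y|}$ differ by at most $\sqrt{\rho|\theta|}$, and
\begin{equation}\label{eq:md}
d/4\le m\le2d .
\end{equation}
On $\cQ$ we have $|\gamma|\le\pi+|\theta|$. As $\chi$ is Lipschitz and
$\chi(1)=0$, it follows that $\chi(|\gamma|/\pi)\le C\min\{1,|\theta|\}$.
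Hence
\begin{equation}\label{eq:nm}
n\le C(1+|\theta|)\,m\quad\text{on }\cQ .
\end{equation}
With \eqref{eq:md} and Lemma~\ref{lem:signs}(iii), this proves
\eqref{eq:input}. We also have
\begin{equation}\label{eq:Pm}
P\le Cm\quad\text{on }\cQ\setminus\cD .
\end{equation}
Indeed, if $|\theta|\le\pi$, then $P\le6n\le Cm$ by \eqref{eq:nm}. If
$|\theta|>\pi$, then \eqref{eq:Pmin} gives $P\le\rho+|\theta|+2\pi\le4m$.

Let $\tau\in[0,T]$ be the first time at which the solution is outside the open
set $\cD$. On $[0,\tau)$ we have $|\theta|<\pi$, so $n\le Cm$. From
$m^4=\rho^4+\theta^4+\eta^2$ and \eqref{eq:body},
\[
\dot m\le|v|+\tfrac32|\omega|\le Cm\quad\text{on }[0,\tau).
\]
Thus $m(t)\le e^{CT}m(0)$ on $[0,\tau]$. By \eqref{eq:md}, this proves
\eqref{eq:cartGES} on $[0,\tau]$ and gives $\int_0^\tau n\,dt\le Cd(0)$. By
\eqref{eq:Pm}, it also gives $P(\tau)\le Cd(0)$.

For $t\ge\tau$, we apply \eqref{eq:P} from time $\tau$:
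\[
d(t)\le2P(t)\le22e^{-\lambda(t-\tau)}P(\tau)\le Ce^{-\lambda t}d(0).
\]
Moreover, \eqref{eq:Edot} yields
$\int_\tau^\infty n\,dt\le72E(\tau)/k_0\le Cd(0)$. This proves
\eqref{eq:cartGES} and \eqref{eq:effort}. All three estimates in (b) are
invariant under a common scaling of the gains, so $K$ depends on the gains only
through $k_1/k_2$.

\emph{Step 7: Direction changes.}
During the initial interval in $\cM$, with $z>0$, the angle $\gamma$
decreases, $v=0$ when $\gamma\le0$, and $v\sin\gamma\le0$. So $v$ does not
change sign while $\gamma\in(j\pi,(j+1)\pi)$, and at most
$\lceil|\gamma(0)|/\pi\rceil$ such intervals with $j\ge0$ are visited.
Afterwards the solution is in $\cA$, where $v\ge0$. This proves (c).
\end{proof}

We call \eqref{eq:reta} the Retreat--Turn--Approach (ReTA) controller. The
constants in the proof are not optimized. In particular, the value of $K$
produced by Step~6 is very conservative.

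\section{Barriers and a Global Cartesian Feedback}

\paragraph{Feedback near the barriers}
The limits $a,b$ enter the CLF \eqref{eq:W} but not the law \eqref{eq:reta}.
One ReTA controller therefore respects all limits $a,b>2\varepsilon$ that hold
initially, and its inputs are bounded on bounded subsets of $\cS$. By
comparison, the steering inputs of the BAR-FLi and BAgAl controllers of
\cite{source} are unbounded near $|\delta|=\pi$.

\paragraph{Extension to all poses}
ReTA defines a static feedback on $\R^3$. For $(x,y)\ne0$, evaluate
\eqref{eq:reta} with $\delta\in(-\pi,\pi]$ and $\gamma=\delta-\theta$. For
$x=y=0$, set $v=0$ and $\omega=-k_2\theta$. This feedback is $C^\infty$
outside the half-plane $\Pi=\{x\ge0,\ y=0\}$. By \eqref{eq:input}, it is
locally bounded and continuous at the origin. Recall that a Carath\'eodory
solution is a locally absolutely continuous curve that satisfies the
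closed-loop equation almost everywhere.

\begin{corollary}\label{cor:global}
Under this feedback, \eqref{eq:cart} has a Carath\'eodory solution on
$[0,\infty)$ from every point of $\R^3$. There is a constant $K'$ such that
every Carath\'eodory solution satisfies $d(t)\le K'e^{-\lambda t}d(0)$.
\end{corollary}

\begin{proof}
If $\rho(0)=0$, rotation in place is a solution. Otherwise the polar solution
keeps $\delta\in(-\pi,\pi]$ by Lemma~\ref{lem:signs}(iv), and so it gives a
Cartesian solution.

Now take any Carath\'eodory solution. The set $\R^3\setminus\Pi$ is the
diffeomorphic image of the invariant set $\cS_{\pi\infty}$. Once outside
$\Pi$, the solution thus coincides with a polar solution forever. On an
interval where $y=0$ and $x>0$, the curve $(\rho,\pi,\pi-\theta)$ solves
\eqref{eq:polar}, \eqref{eq:reta}, so it cannot reach $\rho=0$ in finite time.

The solution therefore has at most three consecutive pieces: one with
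$\rho=0$, one in $\Pi$ with $\rho>0$, and one outside $\Pi$. On the first,
$d=|\theta|$ decays at rate $k_2\ge\lambda$. On each of the others,
\eqref{eq:cartGES} holds between interior times, and at the endpoints by
continuity. We may take $K'=K^2$.
\end{proof}

Corollary~\ref{cor:global} is consistent with \cite{ryan,coronrosier}, whose
obstruction concerns Filippov solutions. We make no claim for those solutions,
or for robustness to measurement errors near $\Pi$.

\section{Comparing Parking Maneuvers}

We close by comparing ReTA with other feedbacks and with arbitrary open-loop
inputs.

\begin{proposition}\label{prop:no}
Let a locally Lipschitz feedback make the origin GAS on $\cS_{ab}$. Suppose
that it is modular, or that $v\ge0$ whenever $P$ is sufficiently small. Then
there are $\delta_0\in(0,\pi/2)$ and $\bar\theta>0$ such that, for all small
$\rho_0>0$, the solution from $(\rho_0,\delta_0,\delta_0)$ satisfies
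$\sup_t|\theta(t)|\ge\bar\theta$. In particular, the target pose is not
Lyapunov stable.
\end{proposition}

\begin{proof}
Fix a small $\delta_0>0$. The initial poses have $\theta(0)=0$ and
$y(0)\ne0$, and they tend to the target as $\rho_0\to0$. For a modular
feedback, the function $\theta(\cdot)$ does not depend on $\rho_0$. It is not
identically zero, since $y$ would then be constant.

In the second case, GAS gives $v\ge0$ along the whole solution when
$\delta_0$ is small and $\rho_0\le\delta_0$. If
$\sup_t|\theta|<\delta_0$, then $x$ is monotone. Integrating
$\dot y=\dot x\tan\theta$ gives $|y(0)|<|x(0)|\tan\delta_0=|y(0)|$, a
contradiction.
\end{proof}

Proposition~\ref{prop:no} covers all the controllers of \cite{source}, those
of \cite[Thms.~1--2]{partII}, and MEBa. Rescaling their inputs by a common
positive function does not help, since it leaves the paths unchanged.

The proposition also shows that, for any feedback with both polar GES and
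Cartesian stability, $u=v/\rho$ has no finite limit at $\Xi=0$. If the limit
were $u_0$, then $\frac{d}{dt}\ln\rho\to-u_0$ along solutions. GES would force
$u_0>0$, and hence $v\ge0$ for small $P$. This is why ReTA, unlike MEBa, is
asked to be smooth only for $\rho>0$.

\begin{proposition}\label{prop:lower}
Let locally integrable inputs steer \eqref{eq:cart} to the origin as
$t\to\infty$. Then
\begin{equation}\label{eq:lower}
\int_0^\infty(|v|+|\omega|)\,dt\ge\tfrac23\,d(0).
\end{equation}
If $v$ changes sign at most $j$ times, then
\begin{equation}\label{eq:over}
\sup_{t\ge0}\max\{|x|,|\theta|\}\ge
\min\Big\{1,\sqrt{\frac{|y(0)|}{4(j+1)}}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell_1=\int_0^\infty|v|\,dt$ and $\ell_2=\int_0^\infty|\omega|\,dt$,
which we may assume finite when proving \eqref{eq:lower}. Then
$\rho(0)\le\ell_1$ and $\sup_t|\theta|\le\ell_2$. Hence
$|y(0)|\le\ell_1\ell_2\le(\ell_1+\ell_2)^2/4$, and \eqref{eq:lower} follows.

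Let $\mu$ be the left side of \eqref{eq:over}, and suppose $\mu\le1$. Then $x$
is monotone on each of at most $j+1$ intervals, so its total variation is at
most $2(j+1)\mu$. Since $|\dot y|\le|\dot x|\tan\mu\le2\mu|\dot x|$, we obtain
$|y(0)|\le4(j+1)\mu^2$.
\end{proof}

By \eqref{eq:effort} and \eqref{eq:lower}, the total effort of ReTA from any
state in $\cQ$ is at most $3K/2$ times that of any parking maneuver. For
parallel parking from the pose $(0,y_0,0)$ with $y_0$ small, ReTA changes
direction at most once, and its position and heading remain
$O(\sqrt{|y_0|})$. By \eqref{eq:over}, no control with a bounded number of
direction changes achieves a smaller order.

\end{document}
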